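# Truthful Data Acquisition for Heteroscedastic Least Squares: Matching Gradient Descent to High Accuracy Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A data buyer with limited compute typically chooses its training mixture by a gradient method. Ilyas, Saberi and Velegkas (2026) observed that such a rule need not be truthful, proposed a repair for convex losses, and asked about nonconvex learners. We show that there is a computational obstacle, and that it already appears in ordinary least squares. Let the sources have noise variance $1$ or $s$, for a fixed rational $1<s<2$, and measure loss by the large-sample risk. A gradient method finds an $\epsilon$-stationary mixture of $k$ well-conditioned sources in $O(1/\epsilon^2)$ steps. Yet for some $\epsilon=1/\mathrm{poly}(k)$, unless NP = RP, no polynomial-time mechanism that is dominant-strategy truthful in expectation always comes within $\epsilon$ of the loss of even the *worst* $\epsilon$-stationary mixture. For discrete costs with inverse-polynomial spacing, this range of $s$ is exact.

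We also study general smooth losses that scale inversely with the sample size, given an exact first-order oracle. Up to a logarithmic factor in the exponent, the number of calls a deterministic truthful mechanism needs to reach $\epsilon$-stationarity is $2^{\Theta(\min\{k,1/\epsilon\})}$. Exact Bayesian truthfulness needs only polynomially many calls, under known independent discrete priors with inverse-polynomial spacing and probabilities.

## 1. Introduction

A buyer who assembles a training set from several paid sources has to decide how much data to take from each, and has to give the sellers a reason to report their costs honestly. With unlimited compute these tasks fit together. If the loss scales inversely with the sample size, the optimal purchase from a seller never rises with that seller's cost. This monotonicity is exactly what truthful payments require (Myerson, 1981; Archer & Tardos, 2001).

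Ilyas et al. (2026) introduced a model in which the buyer cannot afford the optimum and instead follows gradients supplied by an attribution oracle. They show that an inexact run can violate monotonicity. For convex losses they restore approximate monotonicity by regularization, and they describe the resulting tension as a trilemma between compute, truthfulness and utility. Their analysis concerns particular algorithms, so it leaves open whether the tension is unavoidable. They close by asking about nonconvex learners.

For a nonconvex learner, a buyer who ignores incentives settles for a stationary mixture. We ask whether a truthful buyer can efficiently do as well. In general it cannot, even though a truthful solution exists and the task is easy at each individual cost profile.

### 1.1. Informal model

There are $k$ sellers with private per-sample costs, and the buyer spends a fixed data budget on a mixture of their samples. A mixture is *$\epsilon$-stationary* if no source offers a marginal loss reduction per dollar noticeably above the average over the purchased data. One gradient evaluation checks this condition.

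We consider two guarantees. The stronger asks the mechanism to output an $\epsilon$-stationary mixture. The weaker asks only that its expected loss be within $\epsilon$ of that of the worst $\epsilon$-stationary mixture. A mechanism that matches any gradient method run to $\epsilon$-stationarity, from any starting point, meets the weaker guarantee. Our NP-hardness result applies to the weaker guarantee, and our mechanisms achieve the stronger one.

### 1.2. Informal Results

**Truthfulness makes an easy problem NP-hard.** Ordinary least squares (OLS) on pooled data can have a nonconvex large-sample risk when the sources differ in noise level. For variances $1$ and $s$ with rational $1<s<2$, meeting the weaker guarantee truthfully at inverse-polynomial accuracy is NP-hard (Theorem 1). The mechanism may be randomized and sees the entire model. The covariances are diagonal and well conditioned, and each seller has at most two possible costs.

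**The range of noise levels is exact.** If $s=1$ or $s\ge2$, and the possible costs have inverse-polynomial spacing, a deterministic truthful mechanism finds an $\epsilon$-stationary mixture in polynomial time (Proposition 1).

**The oracle cost is exponential.** For general smooth losses with inverse scaling, $O(1/\epsilon^2)$ calls to an exact first-order oracle suffice without incentives. Deterministic truthful mechanisms need $2^{\Omega(\min\{k,1/\epsilon\})}$ calls, and this is tight up to a logarithmic factor in the exponent. Randomized ones need $2^{\Omega(\min\{k,\epsilon^{-1/3}\})}$ (Theorem 2).

**Bayesian incentives avoid the obstacle.** Under known independent discrete priors with inverse-polynomial spacing and probabilities, exact Bayesian truthfulness and $\epsilon$-stationarity can be achieved together at polynomial cost (Theorem 3).

### 1.3. Overview of Techniques

A cost profile can carry a hint. In our reduction, if the cheap sellers form a large independent set of a graph, then every stationary mixture exploits that set. The loss also forces any good mixture to buy almost equal amounts from a group of sellers. When one of them lowers its cost, monotonicity for that seller therefore constrains the whole group. Lowering the costs one at a time erases the hint while obliging the mechanism to keep buying. Its output at the final profile, which contains no hint, reveals whether the independent set exists.

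We build this first as a quadratic program, and then show that OLS with two noise levels can simulate the program. The Bayesian mechanism alternates between gradient steps and randomized exchanges of reports. Both operations decrease the expected logarithm of the loss.

### 1.4. Related work

**Compute-aware data pricing.** The market model and the monotonicity of exact optima are due to Ilyas et al. (2026). Their regression setup allows source-dependent noise, while the objective they analyze is the one for equal variances.

**Hardness of truthfulness.** Complexity separations between algorithms and truthful mechanisms are known for multi-parameter agents (Papadimitriou et al., 2008; Dobzinski & Vondrák, 2012). For single-parameter agents, the closest results concern black-box transformations of an adversarially chosen algorithm. They cover worst-case ratios (Chawla et al., 2012; Pass & Seth, 2014), pointwise welfare (Suksompong, 2017), and expected welfare under a prior (Gergatsouli et al., 2019; Banihashem et al., 2026). Theorem 1 has no black box: the problem is explicit and the benchmark is a standard algorithm.

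We borrow two ideas from this literature. Propagating monotonicity through agents with equal allocations is due to Chawla et al. (2012). Averaging monotonicity constraints over layers of profiles appears in Banihashem et al. (2026).

**Local optimization.** Quadratic programs encode independent sets (Motzkin & Straus, 1965), and recognizing or finding their local minima is NP-hard (Murty & Kabadi, 1987; Ahmadi & Zhang, 2022). Finding exact KKT points is CLS-complete (Fearnley et al., 2024). Like that work, we use penalties at separated scales. The approximate stationary points studied here can be found in polynomial time, so our hardness comes from the incentive constraint.

**Positive techniques.** Our Bayesian mechanism takes from Hartline & Lucier (2010) both the resampling of reports and the final mixing with a strictly monotone rule. Resampling can destroy stationarity, which is why we iterate. Our deterministic mechanism optimizes over a fixed range (Nisan & Ronen, 2007). Its analysis uses Maurey-type sampling on the simplex, as in Nesterov (2003).

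## 2. Formal Model

**Definitions and setup.** Seller $i\in[k]$ has a private cost $c_i$ in a public finite set $\mathcal C_i\subset[1,2]$. The *spacing* $h$ is a lower bound on the distance between distinct elements of each $\mathcal C_i$. Buying quantities $n\in\mathbb R^k_{\ge0}\setminus\{0\}$ gives loss $F(n)>0$, where $F(tn)=F(n)/t$ for $t>0$.

As in Ilyas et al. (2026), the budget applies to the sellers' costs and is spent in full. By homogeneity we normalize it to $1$. A mixture $w$ in the simplex $\Delta_k$ then determines the purchase and its loss:
$$n=\frac{w}{\langle c,w\rangle},\qquad f_c(w):=F(n)=\langle c,w\rangle\,\varphi(w),\qquad \varphi:=F|_{\Delta_k}.$$

The loss is *$L$-regular* if $\varphi$ has a $C^1$ extension that satisfies, on $\Delta_k$,
$$1/L\le\varphi\le L,\qquad \|\nabla\varphi\|_\infty\le L,\qquad \|\nabla\varphi(w)-\nabla\varphi(w')\|_\infty\le L\|w-w'\|_1 .$$
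An *oracle call* at $w$ returns $\varphi(w)$ and $\nabla\varphi(w)$ exactly.

### 2.1. The data acquisition problem

Let $\epsilon\in(0,1]$. A mixture is *$\epsilon$-stationary* if
$$\operatorname{gap}_c(w):=\max_{w'\in\Delta_k}\langle\nabla f_c(w),w-w'\rangle\le\epsilon .$$
We use the same terms for other functions on a simplex. Euler's identity gives
$$\operatorname{gap}_c(w)=\frac1{\langle c,w\rangle}\max_i\big(-\partial_iF(n)-c_iF(n)\big).\tag{1}$$
Here $-\partial_iF(n)/c_i$ is the marginal value per dollar of source $i$, and $F(n)$ is its spending-weighted average.

For an $L$-regular loss, the conditional gradient method reaches $\epsilon$-stationarity in $O(L^2/\epsilon^2)$ calls (Lemma 1). Our loss benchmark is
$$W_\epsilon(c):=\max\{f_c(w):\operatorname{gap}_c(w)\le\epsilon\}.$$

### 2.2. The mechanism design problem

An *allocation rule* maps each reported profile $c$ to a possibly random mixture $w(c)$, with purchase $n(c)$.

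**Definition 1.** A rule is *$\epsilon$-stationary* if $\operatorname{gap}_c(w(c))\le\epsilon$ with probability one for every $c$. It is *$\epsilon$-competitive* if $\mathbb E f_c(w(c))\le W_\epsilon(c)+\epsilon$ for every $c$.

A rule is *$\xi$-monotone* if
$$\mathbb E\,n_i(c_i',c_{-i})\le\mathbb E\,n_i(c_i,c_{-i})+\xi\qquad\text{for all } i,\ c_{-i},\text{ and } c_i<c_i'.$$
It is *monotone* if this holds with $\xi=0$. Sellers maximize expected payment minus cost, and a mechanism is *truthful* if honest reporting is a dominant strategy. A rule admits truthful payments if and only if it is monotone.

Under a product prior, *interim* monotonicity and *Bayesian* truthfulness are defined by also averaging over $c_{-i}$. The same equivalence holds for them. Appendix A gives the payments.

## 3. Main Results and Proof Overviews

### 3.1. Setup: OLS with two noise levels

Source $i$ has covariates $\mathcal N(0,\Sigma_i)$ in $\mathbb R^d$. All labels follow the same linear model, with independent noise of variance $\sigma_i^2$ at source $i$. The buyer runs OLS on the pooled sample. The large-sample squared error per coordinate is given by the sandwich formula (White, 1980):
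$$F(n)=\tfrac1d\operatorname{tr}\big(S(n)^{-1}\Omega(n)S(n)^{-1}\big),\qquad S(n)=\sum_in_i\Sigma_i,\qquad \Omega(n)=\sum_in_i\sigma_i^2\Sigma_i .\tag{2}$$
For unit variances this is the surrogate $\operatorname{tr}(S^{-1})$ of Ilyas et al. (2026), divided by $d$.

An *$(s,\kappa)$-market* has the loss (2), with $\sigma_i^2\in\{1,s\}$ and rational matrices $I\preceq\Sigma_i\preceq\kappa I$. Its loss is $L$-regular with $L$ depending only on $s$ and $\kappa$. Indeed, on $\Delta_k$ each first or second partial derivative is a sum of boundedly many normalized traces of matrices of bounded norm.

### 3.2. Mechanism design for linear regression

**Can a truthful buyer match gradient descent?**

**Theorem 1.** *Fix a rational $s\in(1,2)$. There are constants $\kappa$ and $a$ with the following property. Consider the $(s,\kappa)$-markets with $k$ sellers, diagonal covariances, dimension at most $k^a$, at most two possible costs per seller, and spacing at least $k^{-a}$. Suppose a randomized polynomial-time allocation rule, given the full description of the market, is $k^{-a}$-competitive and $\frac1{2k^2}$-monotone on all of them. Then NP = RP. If the rule is deterministic, then P = NP.*

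The theorem covers every truthful mechanism, whatever its payments. Each of the two requirements is easy to meet alone: a gradient method is competitive, and a constant mixture is monotone.

The proof is in Appendix B. A feature whose variance differs slightly across sellers contributes a quadratic form to the loss. With unequal noise, this form can be indefinite, and sums of such forms simulate the quadratic program we need. The condition $s<2$ lets us hold the share of low-noise data near one half at every stationary mixture.

**Which noise levels are hard?** Both restrictions on $s$ are necessary.

**Proposition 1.** *Fix $\kappa$ and a rational $s$ with $s=1$ or $s\ge2$. On $(s,\kappa)$-markets there is a deterministic, truthful, $\epsilon$-stationary mechanism that runs in time polynomial in the input length, $1/\epsilon$ and $1/h$.*

For $s=1$ the problem is convex. For $s\ge2$, noisy data have no positive marginal value when added to purely low-noise data, so the buyer can ignore them and remain stationary. See Appendix C.

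### 3.3. Mechanism design for general learners

**How many oracle calls does truthfulness require?**

**Theorem 2.** *There is an absolute constant $L_0$ such that the following holds for each fixed $L\ge L_0$ when $\min\{k,1/\epsilon\}$ is sufficiently large. Consider truthful mechanisms that are $\epsilon$-stationary for every $L$-regular loss and access the loss only through oracle calls.*

1. *Some deterministic mechanism makes $2^{O(\min\{k,1/\epsilon\}\log(k/\epsilon))}$ calls, including those for payments.*
2. *Every deterministic mechanism makes $2^{\Omega(\min\{k,1/\epsilon\})}$ calls in the worst case.*
3. *Every randomized mechanism makes $2^{\Omega(\min\{k,\epsilon^{-1/3}\})}$ calls in the worst case.*

*The lower bounds hold with at most two possible costs per seller.*

The upper bound charges a fictitious fee of order $\epsilon^2$ for each source used. The best mixture after fees is $\epsilon$-stationary and uses only $O(1/\epsilon)$ sources. This mechanism runs in polynomial time for constant $\epsilon$, so the accuracy in Theorem 1 has to vanish with $k$. The lower bounds replace the independent set by a hidden random direction. See Appendix D.

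**Does a prior help?**

**Theorem 3.** *Let the loss be $L$-regular. Suppose the costs are independent with known distributions, the spacing is at least $h$, and every element of each $\mathcal C_i$ has probability at least $h$. Then there is an $\epsilon$-stationary mechanism that is exactly Bayesian truthful and ex-post individually rational. It uses $\mathrm{poly}(k,L,1/\epsilon,1/h)$ oracle calls and arithmetic operations.*

Stationarity here holds at every profile, however unlikely. The theorem applies in particular to the markets of Theorem 1 under the uniform prior. The proof is in Appendix E.

## 4. Conclusion

For OLS with two noise levels whose ratio lies strictly between one and two, a buyer cannot in general combine polynomial time, dominant-strategy truthfulness, and the loss of gradient descent at inverse-polynomial accuracy, unless NP = RP.

The result has limits. The exponent $a$ is large, and we have not optimized it. The benchmark is evaluated profile by profile, so we do not separate worst-case approximation ratios. The learner also matters: weighting samples by their inverse noise variance makes the problem convex again. Finally, for randomized mechanisms, Theorem 2 leaves the exponent between $\epsilon^{-1/3}$ and $\epsilon^{-1}$.

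## A. Omitted Details from Section 2

Notation introduced in an appendix is local to it.

**Payments.** Write $\mathcal C_i=\{t_1<\dots<t_r\}$. A seller reporting $t_j$ is paid
$$t_jn_i+\sum_{l>j}(t_l-t_{l-1})\,n_i(t_l,c_{-i}),$$
where $n_i$ is the realized purchase and the other quantities come from rerunning the rule. This is the discrete form of Myerson's formula. It is truthful for monotone rules and Bayesian truthful for interim monotone rules. It always covers the reported cost and takes $O(k/h)$ reruns in total.

**Smoothness.** For an $L$-regular loss, the product rule gives $1/L\le f_c\le2L$ and $\|\nabla f_c\|_\infty\le4L$. It also shows that $\nabla f_c$ is $6L$-Lipschitz from $\ell_1$ to $\ell_\infty$. Hence
$$f_c(w')\le f_c(w)+\langle\nabla f_c(w),w'-w\rangle+3L\|w'-w\|_1^2,\tag{3}$$
$$|\operatorname{gap}_c(w)-\operatorname{gap}_c(w')|\le16L\|w-w'\|_1.\tag{4}$$

**Lemma 1** (Descent; cf. Lacoste-Julien, 2016). *If $\operatorname{gap}_c(w)>\epsilon$, moving a fraction $\epsilon/(24L)$ of the way to a vertex attaining the gap lowers $f_c$ by at least $\epsilon^2/(48L)$. From any start, at most $96L^2/\epsilon^2$ such steps reach an $\epsilon$-stationary mixture.*

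*Proof.* By (3), a step of fraction $\theta$ lowers $f_c$ by at least $\theta\epsilon-12L\theta^2$. The total decrease is at most $2L$. ∎

**Lemma 2** (Ilyas et al., 2026, Theorem 1, for an arbitrary range). *Fix a set of mixtures and a positive function $\psi$ on it. Any rule that minimizes $\langle c,w\rangle\psi(w)$ over this set is monotone.*

*Proof.* Let $c'$ be $c$ with coordinate $i$ raised, and let $w,w'$ be the outputs at $c,c'$. Multiplying the two optimality inequalities gives $\langle c',w'\rangle/\langle c,w'\rangle\le\langle c',w\rangle/\langle c,w\rangle$. Therefore $w_i'/\langle c',w'\rangle\le w_i'/\langle c,w'\rangle\le w_i/\langle c,w\rangle$. ∎

**Lemma 3** (Removing small violations). *Let $\rho=\epsilon/(256L)$, $\xi_0=\rho h/(4k)$ and $n^\circ_i=1/(kc_i)$. If a rule with purchase $n$ is $\epsilon/2$-stationary and $\xi_0$-monotone, then the rule with purchase $(1-\rho)n+\rho n^\circ$ is $\epsilon$-stationary and monotone. The same holds for interim monotonicity.*

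*Proof.* The new purchase spends the budget exactly. Raising $c_i$ lowers $\rho n_i^\circ$ by at least $\xi_0$, which gives monotonicity. Every purchase has $\ell_1$ norm in $[1/2,1]$. So the purchase moves by at most $2\rho$ and the mixture by at most $8\rho$. Apply (4). ∎

## B. Proof of Theorem 1

The textbook reduction from 3SAT produces a graph on $N=3m$ vertices, $m\ge2$, that is partitioned into $m$ triangles. Its independence number is at most $m$, and it is NP-hard to decide whether it equals $m$. We reduce from this problem. Constants may depend on $s$.

### B.1. A quadratic program

Let $A$ be the adjacency matrix and $Q=I+A-\mathbf 1\mathbf 1^\top/m$. Write $p\in\Delta_{N+1}$ as $(p_0,z)$, and put $t=\sum_{j=1}^Nz_j$.

The Motzkin–Straus theorem states that the minimum of $z^\top(I+A)z$ over $\Delta_N$ is the reciprocal of the independence number. Thus, for $z\ge0$,
$$z^\top Qz\ge0,\qquad\text{and}\qquad z^\top Qz\ge t^2/N^2\ \text{ if there is no independent set of size } m.\tag{5}$$

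Set
$$\beta=\frac1{100N^2+1},\quad \Lambda=\frac1{600N^2},\quad \mu=\frac{(\beta\Lambda)^2}{32},\quad \Gamma=\beta\Lambda-\mu,\quad \eta=\frac{\mu\Gamma}{30}.$$
Then $\mu\le\Gamma^2/8$. Define an invertible, doubly stochastic matrix $M$ by
$$(Mp)_0=p_0,\qquad (Mp)_j=(1-\beta)\,t/N+\beta z_j\quad(j\in[N]).$$

A vector $b\in\mathbb R^{N+1}$ is *admissible* if $b_0=\frac23(1-\beta)\Lambda+\mu$ and $b_j\in\{0,\Lambda\}$ for $j\in[N]$. Note that $b_0\le\Lambda$. With $\bar b$ the mean of $b_1,\dots,b_N$, define
$$g_b(p)=\tfrac12z^\top Qz+\langle b,Mp\rangle=b_0+\tfrac12z^\top Qz+\langle\ell,z\rangle,\qquad \ell_j=(1-\beta)\bar b+\beta b_j-b_0 .$$
This function takes values in $[0,1]$. Let $V(b)$ be its largest value at an $\eta$-stationary point.

We use two kinds of admissible vectors.

- For $U\subset[N]$ of size $m$, the vector $b^U$ has $b_j=0$ on $U$ and $b_j=\Lambda$ on $[N]\setminus U$. Then $\ell_j=-\mu$ on $U$ and $\ell_j=\Gamma$ elsewhere.
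- The vector $b^*$ has $b_j=0$ for all $j\in[N]$. Then $\ell_j=-b_0$ for all $j$.

**Lemma 4.** *$V(b^*)\le b_0+\eta$. If $U$ is an independent set of size $m$, then $V(b^U)\le b_0-0.9\mu$.*

*Proof.* Let $p$ be $\eta$-stationary, $q=Qz+\ell$ and $\theta=\langle q,z\rangle$. Comparing $p$ with the vertices of the simplex gives $\theta\le\eta$ and $q_j\ge\theta-\eta$ for all $j$. By (5), $g_b(p)-b_0\le\theta$. This proves the first claim.

Now take $b=b^U$ and put $r=\sum_{j\notin U}z_j$. By (5), $\theta\ge-\mu+\Gamma r$. Hence $\theta\ge-\mu$ and $r\le2\mu/\Gamma\le\Gamma/4$.

The neighbors of any $i\in U$ lie outside $U$, so
$$-\mu-\eta\le q_i\le z_i+r-t/m-\mu\qquad(i\in U).\tag{6}$$
Every $j\notin U$ has a neighbor $i\in U$, because $U$ is a maximum independent set. Therefore
$$q_j\ge z_i-t/m+\Gamma\ge\Gamma-r-\eta\ge\Gamma/2 .$$
Comparing $p$ with the point obtained by moving the mass on $[N]\setminus U$ to coordinate $0$ gives $r\Gamma/2\le\eta$.

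By (6), the average of $q_i$ over $U$ is at most $r-\mu$. So $\theta\le r-\mu+\eta\le-\mu+3\eta/\Gamma=-0.9\mu$. ∎

### B.2. Simulating the program by least squares

The market has $N+1$ *clean* sellers of noise variance $1$ and $N+1$ *noisy* sellers of noise variance $s$. Each group is indexed by $0,\dots,N$, and $k=2N+2$. Write a mixture as $w=(x,y)$, with clean weights $x$ and noisy weights $y$. Define
$$\iota(p)=(Mp/2,\;p/2),\qquad p(w)=y/\|y\|_1,$$
with $p(w)=(1,0,\dots,0)$ if $y=0$.

**Lemma 5.** *In time $\mathrm{poly}(N)$ one can construct diagonal covariances $I\preceq\Sigma_i\preceq\kappa I$, with $\kappa$ constant, and rationals $\gamma,\epsilon\ge1/\mathrm{poly}(N)$ with $\gamma\le\eta$, such that the following holds. Let $b$ be admissible, let clean seller $j$ have cost $1+\gamma b_j$, and let every noisy seller have cost $1$. If a random mixture $w$ satisfies $\mathbb Ef_c(w)\le W_\epsilon(c)+\epsilon$, then $p=p(w)$ satisfies*
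$$\mathbb E\,g_b(p)\le V(b)+\eta,\qquad \mathbb E\|w-\iota(p)\|_1\le\eta .$$

*Proof.* With diagonal covariances, the trace in (2) is a sum over features. A feature with variance $v_i$ at seller $i$ contributes
$$\frac{\sum_i\sigma_i^2v_iw_i}{(\sum_iv_iw_i)^2}.$$
Let $u=\|x\|_1$ and $\bar\sigma(u)=u+s(1-u)$.

*Step 1: fixing the clean share.* A feature with variance $v$ at all clean sellers and $v'$ at all noisy sellers contributes
$$\psi_{v,v'}(u)=\frac{vu+sv'(1-u)}{Z^2},\qquad Z=vu+v'(1-u).$$
With $\varrho=Z\psi_{v,v'}\in[1,s]$, its derivative is
$$\psi_{v,v'}'=\frac{-v(2\varrho-1)+v'(2\varrho-s)}{Z^2},\qquad 2\varrho-1\in[1,3],\quad 2\varrho-s\in[2-s,2].\tag{7}$$

Let $P=\chi\psi_{1,\nu}+\psi_{\nu,1}+2\bar\sigma$. Here $\nu>0$ is a small rational, and $\chi$ is the rational that makes $P'(1/2)=0$. We claim that for small $\nu$ there is $\tau>0$ with
$$P'(u)\,(u-\tfrac12)\ge\tau(u-\tfrac12)^2\qquad\text{on }[0,1].\tag{8}$$

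As $\nu\to0$, we have $\psi_{1,\nu}\to1/u$ and $\psi_{\nu,1}\to s/(1-u)$ in $C^2$ on compact subsets of $(0,1)$. So $\chi\to(s+1)/2$, and we may assume $\chi\in[1,2]$.

Let $\delta\le1/4$ and $\nu\le\min\{\delta,(2-s)/6\}$. Then (7) gives
$$P'\le-\frac1{8\delta^2}+8\ \text{ on }[0,\delta],\qquad P'\ge\frac{2-s}{8\delta^2}-26\ \text{ on }[1-\delta,1].$$
Since $s<2$, we can fix $\delta$ so that the first bound is negative and the second is positive. Then we fix $\nu$ so small that $P''>0$ on $[\delta,1-\delta]$. Now $P'(u)/(u-\frac12)$ extends to a positive continuous function on $[0,1]$, which proves (8).

*Step 2: producing quadratic forms.* Let $X$ be a linear form in $x$ and $Y$ a linear form in $y$. Take two features whose variances at seller $i$ are $1\pm\lambda\cdot(\text{coefficient of }w_i\text{ in }X+Y)$. Together they contribute
$$\sum_\pm\frac{\bar\sigma\pm\lambda(X+sY)}{(1\pm\lambda(X+Y))^2}=2\bar\sigma+\lambda^2T(X,Y)-6\lambda^2(s-1)(u-\tfrac12)(X+Y)^2+O(\lambda^4),\tag{9}$$
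where
$$T(X,Y)=(X+Y)(\alpha X+\alpha'Y),\qquad\alpha=3s-1,\quad\alpha'=3-s.$$
Since $1<s<2$, we have $\alpha>\alpha'>0$. Direct expansion gives
$$T(X,0)=\alpha X^2,\qquad T(X,-Y)+\frac{T(\alpha'X,-\alpha Y)}{\alpha\alpha'}=(\alpha+\alpha')(X-Y)^2,$$
$$T\big((\alpha+\alpha')X,-2\alpha Y\big)=-\alpha(\alpha-\alpha')^2X^2\qquad\text{wherever }X=Y.$$
So there is a constant positive integer $C_0$ such that each of the following is a sum of $O(1)$ forms of type $T$:

- $C_0X^2$;
- $C_0(X-Y)^2$;
- a form that equals $-C_0X^2$ wherever $X=Y$.

Using $2z_iz_j=(z_i+z_j)^2-z_i^2-z_j^2$, write $2m\,z^\top Qz$ as a signed sum of $\mathrm{poly}(N)$ squares $\langle e,p\rangle^2$ with $e\in\{0,1\}^{N+1}$. For each square take $X=\langle e,M^{-1}x\rangle$ and $Y=\langle e,y\rangle$. At $w=\iota(p)$, both equal $\langle e,p\rangle/2$. Add the corresponding forms of the first and third kinds and divide by $C_0m$. The result is a quadratic form $R$ with
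$$R(\iota(p))=\tfrac12z^\top Qz.$$
Its coefficients are polynomially bounded, because those of $M^{-1}$ are.

Let $\Pi(w)=\|M^{-1}x-y\|_2^2$, and let $K=\mathrm{poly}(N)$ be an integer to be chosen. Including forms of the second kind, we can write $C_0m(R+K\Pi)$ as a sum of $D=\mathrm{poly}(N)$ forms of type $T$.

*Step 3: the market.* For each of these $D$ forms, include its two features from Step 2. Also include two features whose clean and noisy variances are $(1/\chi,\nu/\chi)$ and $(\nu,1)$.

For small $\lambda$, all variances lie between positive constants, so a constant rescaling gives $I\preceq\Sigma_i\preceq\kappa I$. Up to a constant factor, which only rescales $\epsilon$, the function $\varphi$ is the sum of the contributions divided by $D$.

Put $\omega=C_0m/D$ and $\gamma=2\lambda^2\omega/P(1/2)$. Let $G_b(w)=R(w)+2\langle b,x\rangle$, so that $G_b\circ\iota=g_b$. Since $\langle c,w\rangle=1+\gamma\langle b,x\rangle$, equation (9) gives
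$$f_c(w)=P(u)+\lambda^2\omega\big(G_b(w)+K\Pi(w)\big)+\lambda^2(u-\tfrac12)E_1(w)+\lambda^4E_2(w).\tag{10}$$
For $\lambda$ below an inverse polynomial, $E_1$, $E_2$ and their gradients are bounded by $\mathrm{poly}(N)$, uniformly in $\lambda$ and $b$.

*Step 4: comparing values and gaps.* Define
$$\hat f=\frac{f_c-P(1/2)}{\lambda^2\omega},\qquad \Xi=\frac{(u-1/2)^2}{\lambda^2\omega}+K\Pi,$$
and write $p=p(w)$. We claim that there is a constant $C\ge1$ with the following property. For any $\zeta=1/\mathrm{poly}(N)$, one can choose $K$ and $1/\lambda$ polynomially bounded so that, for all $w$ and all admissible $b$,
$$g_b(p)+\Xi/C-2\zeta\le\hat f(w)\le g_b(p)+C\,\Xi+2\zeta,\tag{11}$$
$$\operatorname{gap}_{\hat f}(w)\ge\operatorname{gap}_{g_b}(p)+\Xi/C-2\zeta.\tag{12}$$

Fix $p'\in\Delta_{N+1}$, and let $\partial$ denote the derivative at $w$ in the direction $w-\iota(p')$. Then $\partial u=u-\frac12$ and $\partial\Pi=2\Pi$. We treat the terms of (10) in turn.

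By (8), $\partial P\ge\tau(u-\frac12)^2$. Also, $P(u)-P(\frac12)$ lies between $\frac\tau2(u-\frac12)^2$ and a constant times $(u-\frac12)^2$.

The entries of $x-My$ sum to $2u-1$. Hence $\|y-p/2\|_1=|u-\frac12|\le\frac12\|x-My\|_1$, and
$$\|w-\iota(p)\|_1\le2\|x-My\|_1\le2\sqrt{(N+1)\Pi}.$$
So for some $C_1=\mathrm{poly}(N)$ independent of $K$ and $\lambda$, each of
$$\|w-\iota(p)\|_1,\qquad|G_b(w)-g_b(p)|,\qquad|\partial G_b-\langle\nabla g_b(p),p-p'\rangle|$$
is at most $C_1\sqrt\Pi$. Choosing $K=\lceil C_1^2/\zeta\rceil$ makes this at most $K\Pi/2+\zeta$.

The last two terms of (10) contribute at most $C_2(|u-\frac12|+\lambda^2)$ in absolute value to each of $\hat f$ and $\partial\hat f$. Here $C_2=\mathrm{poly}(N)$ is independent of $\lambda$. This is at most
$$\frac{\tau(u-1/2)^2}{4\lambda^2\omega}+\lambda^2\Big(\frac{C_2^2\omega}{\tau}+C_2\Big).$$
Choose a rational $\lambda=1/\mathrm{poly}(N)$ so that the second summand is at most $\zeta$ and $\gamma\le\eta$. Adding the estimates gives (11). Maximizing over $p'$ gives (12).

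*Step 5: conclusion.* Take $\zeta=\eta^2/(3C^2+5)$ and $\epsilon=\lambda^2\omega\zeta$, with $C$ rational.

If $w$ is $\epsilon$-stationary for $f_c$, then (12) shows that $p$ is $3\zeta$-stationary and $\Xi\le3C\zeta$. By (11), $\hat f(w)\le V(b)+(3C^2+2)\zeta$. This bounds the benchmark $W_\epsilon(c)$.

For a random mixture as in the lemma, the lower bound in (11) now gives
$$\mathbb E[g_b(p)+\Xi/C]\le V(b)+(3C^2+5)\zeta=V(b)+\eta^2 .$$
The first conclusion follows. Since $0\le g_b\le1$, we also get $\mathbb E[K\Pi]\le2C$. Therefore
$$\mathbb E\|w-\iota(p)\|_1\le C_1\sqrt{2C/K}\le\sqrt{2C\zeta}\le\eta.\qquad∎$$

### B.3. Erasing the hint

Take the market of Lemma 5. Clean sellers $1,\dots,N$ have cost set $\{1,1+\gamma\Lambda\}$, and all other costs are fixed. Choose $a$ so that $k^{-a}\le\min\{\epsilon,\gamma\Lambda\}$ and $k^a$ exceeds the dimension.

Suppose a rule satisfies the hypotheses of Theorem 1. For admissible $b$, let $H(b)$ be the expectation of $t$ at $p(w)$, where $w$ is the rule's output at the costs given by $b$.

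*Case 1: there is no independent set of size $m$.* By (5), $g_{b^*}(p)\ge b_0+t^2/(2N^2)-\Lambda$. Lemmas 4 and 5 give $\mathbb E\,t^2\le2N^2(\Lambda+2\eta)\le1/100$. So $H(b^*)\le0.1$.

*Case 2: $U$ is an independent set of size $m$.* By (5), $g_{b^U}(p)\ge b_0-\mu t$. Lemmas 4 and 5 give $H(b^U)\ge0.9-\eta/\mu\ge0.8$.

Consider any admissible $b$ and any clean seller $j\in[N]$. All costs lie in $[1,1+\eta]$, so $|n_j-x_j|\le\eta$. Also $|(Mp)_j-t/N|\le\beta$. With Lemma 5, this gives
$$\Big|\mathbb E\,n_j-\frac{H(b)}{2N}\Big|\le2\eta+\beta/2\le\beta .$$

Let $b'$ be obtained from $b$ by lowering $b_j$ from $\Lambda$ to $0$. The rule is $1/(8N^2)$-monotone, so
$$H(b')\ge H(b)-2N\Big(2\beta+\frac1{8N^2}\Big).$$
At most $N$ such steps lead from $b^U$ to $b^*$. Hence $H(b^*)\ge0.8-0.04-0.25>0.5$.

The profile given by $b^*$ does not depend on $U$. A constant number of runs at this profile therefore distinguishes the two cases with probability at least $2/3$. So NP ⊆ BPP, which implies NP = RP. For a deterministic rule, one run decides the problem. ∎

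## C. Proof of Proposition 1

First suppose that all noise variances are equal. Then $F$ is convex and nonincreasing in each coordinate. Take $\rho$, $\xi_0$ and $n^\circ$ from Lemma 3, and set
$$F_\alpha(n)=F(n)+\alpha\sum_i1/n_i,\qquad\alpha=\frac{\epsilon\rho}{32k^2}.$$
This function is homogeneous of degree $-1$, and it is $2\alpha$-strongly convex on the budget set. Its minimizer $n^\alpha(c)$ on that set is monotone by Lemma 2.

The first-order conditions and Euler's identity give $-\partial_iF(n^\alpha)\le c_iF_\alpha(n^\alpha)$. Comparing $n^\alpha$ with $(1-\rho)n^\alpha+\rho n^\circ$ gives
$$F_\alpha(n^\alpha)\le\frac{F(n^\alpha)}{1-\rho}+\frac{2\alpha k^2}\rho .$$
By (1), the gap at $n^\alpha$ is at most $2(F_\alpha-F)(n^\alpha)\le8L\rho+4\alpha k^2/\rho\le\epsilon/4$.

Each $n_i^\alpha$ is at least $\alpha/F_\alpha(n^\circ)$, and on that region $F_\alpha$ has polynomially bounded derivatives. Standard convex optimization therefore finds, in polynomial time, a purchase on the budget set within $\ell_1$ distance $\xi_0/2$ of $n^\alpha$. The resulting rule is $\xi_0$-monotone, and it is $\epsilon/2$-stationary by (4). Apply Lemma 3.

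Now let $s\ge2$, and suppose both variances occur. Run this mechanism on the sellers of variance $1$ and buy nothing from the others. The rule is monotone. At its output $\Omega=S$, so each seller $i$ of variance $s$ has
$$\partial_iF=\tfrac{s-2}d\operatorname{tr}(S^{-1}\Sigma_iS^{-1})\ge0 .$$
These sellers contribute negative terms to (1), so the output is $\epsilon$-stationary in the whole market. ∎

## D. Proof of Theorem 2

### D.1. The upper bound

Let $\hat w$ be the empirical distribution of $j$ independent draws from $w$. Revealing the draws one at a time gives a martingale in $\Delta_k$ from $w$ to $\hat w$, with increments of $\ell_1$ norm at most $2/j$. By (3),
$$\mathbb Ef_c(\hat w)\le f_c(w)+12L/j.\tag{13}$$

Let $r=\lceil26L/\epsilon\rceil$, and let $\mathcal G$ be the set of mixtures whose entries are multiples of $1/r^2$. The rule outputs a minimizer over $\mathcal G$ of
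$$f_c(w)\exp\big(|\operatorname{supp}w|/r^2\big).$$
It is monotone by Lemma 2.

*The output is sparse.* Apply (13) with $j=r$ at a global minimizer of $f_c$. This gives a point of $\mathcal G$ with support size at most $r$ and loss at most $e^{12L^2/r}\min f_c$. So the output has support size at most $13L^2r$.

It therefore suffices to query the points of $\mathcal G$ that are this sparse. Their number is at most
$$\min\big\{(1+kr^2)^{13L^2r},\ (1+r^2)^k\big\}.$$
They do not depend on the reports, so payments need no further calls.

*The output is stationary.* Suppose its gap exceeds $\epsilon$. Take one step of Lemma 1 and apply (13) with $j=r^2$. This gives $w'\in\mathcal G$ that uses at most one more source and has
$$f_c(w')\le f_c(w)-\frac{\epsilon^2}{48L}+\frac{12L}{r^2}.$$
Optimality of $w$ gives $f_c(w')\ge e^{-1/r^2}f_c(w)\ge f_c(w)-2L/r^2$. Together these imply $r^2\le672L^2/\epsilon^2$, contradicting the choice of $r$. ∎

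### D.2. The lower bounds

Norms in this section are Euclidean. Put $M=40000$ in the deterministic case and $M=40000r$ in the randomized case. Let $r$ be the largest even integer below $k$ with $1600M^2r\le1/\epsilon$. It suffices to prove a bound of $2^{\Omega(r)}$. Set $\delta=1/(4Mr)$, so that $\epsilon\le\delta^2r/100$.

**Construction.** Choose $v\in\{1,7\}^r$ uniformly among the vectors with $r/2$ entries of each kind. Then $\|v\|=5\sqrt r$. Let $\hat v=v/\|v\|$ and
$$\psi(x)=\big(10\langle x,\hat v\rangle-9\|x\|\big)_+,\qquad g(x)=\tfrac12\|x\|^2-\tfrac12\psi(x)^2+\tfrac12\big(\|x\|-M\sqrt r\big)_+^2 .$$
The loss is $\varphi(w)=1+\delta^2g(x)$, where $x=(w_1,\dots,w_r)/\delta$.

Since $0\le\psi(x)\le\|x\|$, we have $1\le\varphi\le2$. The gradient of $\psi^2/2$ is $\psi(x)(10\hat v-9x/\|x\|)$. It is homogeneous of degree one, and it is bounded and Lipschitz on the unit sphere with absolute constants. So $\nabla g$ is $O(1)$-Lipschitz and vanishes at $0$. Hence $\varphi$ is $L_0$-regular for an absolute constant $L_0$.

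Collecting the multiples of $x$ and of $v$ in the gradient gives
$$\nabla g(x)=A\,(x-tv)\tag{14}$$
for scalars $A=A(x)\in[1,11]$ and $t=t(x)\ge0$. Here $t>0$ exactly when $\psi(x)>0$.

Seller $i\le r$ has cost $2(1-\delta b_i)$ with $b_i\in\{1,7\}$. The remaining *default* sellers have cost $2$. Let $U=\{i:v_i=1\}$. For $T\subseteq U$, let $b^T$ be $v$ with its entries in $T$ raised to $7$, which makes those sellers cheaper.

**Step 1: the shape of stationary mixtures.** Let $w$ be $\epsilon$-stationary at $b=b^T$. The derivative of $f_c$ when weight moves from a default seller to seller $i$ is $\delta\langle c,w\rangle y_i$, where
$$y=\nabla g(x)-\theta b,\qquad\theta=2\varphi(w)/\langle c,w\rangle\in[1,3].$$
Moving the weight of all sellers with $y_i>0$ to a default seller shows that
$$\sum_ix_i(y_i)_+\le\epsilon/\delta^2\le r/100.\tag{15}$$
Consequently,
$$\|x\|\big(\|x\|-M\sqrt r\big)_+\le\langle\nabla g,x\rangle\le r/100+21\sqrt r\,\|x\|,$$
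so $\|x\|\le2M\sqrt r$. The default sellers therefore hold weight at least $1/2$. Moving that weight to seller $i$ shows that $y_i\ge-2\epsilon/\delta\ge-1/100$.

It follows that every coordinate of $\nabla g$ is at least $0.99$. Since $b\ge v$, it also follows that
$$\langle\nabla g,\hat v\rangle\ge(5\theta-0.01)\sqrt r.\tag{16}$$
By (14), $0\le\nabla g\le11x$ coordinatewise. With (15), this gives $\|\nabla g\|^2\le0.11r+\theta\|b\|\|\nabla g\|$. Hence
$$\|\nabla g\|\le\theta\|b\|+\sqrt r/9\le22\sqrt r.\tag{17}$$
In particular,
$$x=tv+e,\qquad e\ge0,\qquad\|e\|\le22\sqrt r,\qquad t\le M.\tag{18}$$

**Step 2: near and far mixtures.** Call $x$ *far* if $\|x\|\ge M\sqrt r$, and *near* otherwise. By (18), a far stationary point has $t\ge M/10$.

Let $x$ be near and stationary, and put $\varrho=\langle x,\hat v\rangle/\|x\|$. If $\varrho\le0.9$, then $\nabla g=x$. Otherwise a direct computation gives
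$$\langle\nabla g,\hat v\rangle=90(1-\varrho)^2\|x\|,\qquad\langle\nabla g,x\rangle=10(1-\varrho)(10\varrho-8)\|x\|^2.\tag{19}$$
In both cases $\langle\nabla g,\hat v\rangle\le0.9\|\nabla g\|$. We draw two conclusions.

(a) *If $|T|\le r/100$, every stationary point is far.* Here $\|b\|\le5.05\sqrt r$. For a near point, (16) and (17) would give $5\theta-0.01\le4.545\theta+0.1$. This is false for $\theta\ge1$.

(b) *Every near stationary point has $\|x\|\le200\sqrt r$.* If $\varrho\le0.9$, this follows from (17). Otherwise $1-\varrho\le1-\varrho^2\le\|e\|^2/\|x\|^2$. Then (16), (18) and (19) give $4\sqrt r\le90\cdot22^4r^2/\|x\|^3$, which implies the bound.

**Step 3: applying monotonicity.** At a stationary mixture, the purchase satisfies $x_i\le2n_i/\delta\le x_i+7$. Write $x^T$ for the output at $b^T$. Monotonicity gives
$$\mathbb E\,x_i^T\ge\mathbb E\,x_i^{T\setminus\{i\}}-7\qquad(i\in T).\tag{20}$$

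For a deterministic mechanism, we show by induction on $|T|$ that $x^T$ is far. Fact (a) covers $|T|\le r/100$. For larger $T$, the induction hypothesis with (18) and (20) gives $x^T_i\ge M/10-7$ for all $i\in T$. So $\|x^T\|>200\sqrt r$, and $x^T$ is far by (b). In particular, $\psi(x^U)>0$.

For a randomized mechanism, let $t_j$ be the mean of $t(x^T)$ over the mechanism's randomness and a uniform $T\subseteq U$ of size $j$. By (a), $t_j\ge M/10$ for $j\le r/100$.

For larger $j$, (18) bounds the average of $x_i^T$ over $i\in T$ by $t(x^T)+220$. It also gives $x_i^{T\setminus\{i\}}\ge t(x^{T\setminus\{i\}})$. Averaging (20) over $T$ and $i\in T$ yields $t_j\ge t_{j-1}-227$. Hence $t_{r/2}\ge M/10-114r\ge M/20$. Since $t\le M$, we have $\psi(x^U)>0$ with probability at least $1/20$.

**Step 4: counting calls.** The profile $b^U=7\cdot\mathbf 1$ does not depend on $v$. Write $v=4\cdot\mathbf 1+3\sigma$ with $\sigma\in\{\pm1\}^r$. For a fixed $x\ne0$, the event $\psi(x)>0$ requires $\langle x,\sigma\rangle>\|x\|\sqrt r/6$. By Hoeffding's inequality, conditioned on $\sigma$ being balanced, this has probability at most $(r+1)e^{-r/72}$.

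Suppose the mechanism makes at most $q$ calls. Run it at $b^U$ on the loss obtained by deleting the term $\psi^2/2$. Its queries and its output are at most $q+1$ points, all independent of $v$. If $\psi$ vanishes at all of them, the run on $\varphi$ with the same randomness is identical, and its output has $\psi=0$. Step 3 therefore forces
$$(q+1)(r+1)e^{-r/72}\ge1/20.\qquad∎$$

## E. Proof of Theorem 3

Let $\mathrm{Desc}_c(w)$ be the result of running Lemma 1 from $w$ to accuracy $\epsilon/2$. We build a sequence of $\epsilon/2$-stationary rules, starting from $\mathcal A_0(c)=\mathrm{Desc}_c(\mathbf 1/k)$.

For a rule $\mathcal A$, let $X_i(t)\in[0,1]$ be the expected purchase from seller $i$ given $c_i=t$. Define the potential
$$\Phi(\mathcal A)=\mathbb E\log f_c(\mathcal A(c))\in[-\log L,\ \log2L],$$
where the expectation includes the prior. Put $\tau=\xi_0/4$, with $\xi_0$ from Lemma 3.

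*Step 1: a violation allows progress.* Suppose $t<t'$ and $X_i(t')\ge X_i(t)+\tau$. Define a random profile $\tilde c$ from $c$ as follows.

- If $c_i=t$, replace it by $t'$ with probability $h/\Pr[c_i=t]$.
- If $c_i=t'$, replace it by $t$ with probability $h/\Pr[c_i=t']$.

Each replacement has total probability $h$, so $\tilde c$ has the same distribution as $c$. Let
$$\mathcal A'(c)=\mathrm{Desc}_c(\mathcal A(\tilde c)).$$
This rule is $\epsilon/2$-stationary. With $w=\mathcal A(\tilde c)$ and $\tilde n=w/\langle\tilde c,w\rangle$,
$$\log f_c(w)-\log f_{\tilde c}(w)=\log\frac{\langle c,w\rangle}{\langle\tilde c,w\rangle}\le(c_i-\tilde c_i)\,\tilde n_i .$$
Descent never increases the loss, and $c_{-i}$ is independent of $(c_i,\tilde c_i)$. Therefore
$$\Phi(\mathcal A')\le\Phi(\mathcal A)-h(t'-t)\big(X_i(t')-X_i(t)\big)\le\Phi(\mathcal A)-h^2\tau .$$
So at most $R=\lceil\log(2L^2)/(h^2\tau)\rceil$ such updates are possible. Each update calls the previous rule once, so evaluating the rule after $j$ updates takes only $j+1$ descents.

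*Step 2: finding violations.* Before reading the reports, run at most $R+1$ rounds. In each round, estimate every $X_i(t)$ for the current rule to within $\tau/2$ by sampling. If some estimated violation is at least $2\tau$, perform the update of Step 1. Otherwise stop.

By Hoeffding's inequality, polynomially many samples make all estimates in all rounds accurate with probability at least $1-\tau$. On that event, every update addresses a true violation of at least $\tau$. The procedure then stops within $R+1$ rounds, at a rule whose violations are all at most $3\tau$.

*Step 3: exact truthfulness.* Treat the samples of Step 2 as part of the mechanism's private randomness. Averaging over them gives a rule that is interim $4\tau$-monotone and always $\epsilon/2$-stationary. Since $4\tau=\xi_0$, Lemma 3 turns it into an interim monotone, $\epsilon$-stationary rule. The payments of Appendix A make it exactly Bayesian truthful and ex-post individually rational, at polynomial additional cost. ∎
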